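# SAMPLES VERSUS PROJECTION STEPS IN STOCHASTIC ROOT FINDING WITH RANK-d NOISE: BOUNDS THAT MATCH UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic approximation in $\mathbb R^n$ with a budget of $M$ samples and $K\le M$ projection steps. The mean map is strongly monotone and Lipschitz relative to the solution, with constants $\eta$ and $L=\kappa\eta$. It need not be continuous or a gradient. The noise lies in a known $d$-dimensional subspace and has variance at most $\nu^2/d$ in each direction. For this class we determine the minimax mean-squared error over all adaptive schemes, up to logarithmic factors in the error and in $K$. (I) The Monte Carlo rate $\nu^2/(\eta^2M)$ requires, and is attained with, about $K_0=\min\{\kappa^2,nd,n^2/d\}$ steps. (II) Between $n$ and $K_0$ steps, the error is larger by the factor $n^2/(dK)$, up to the trivial bound given by the diameter. (III) For ill-conditioned problems with $d\ll\sqrt n$, the error falls by a polynomial factor as $K$ crosses $nd$. The upper bounds also cover smooth strongly convex optimization. The step lower bounds use maps that are not gradients.

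## 1 INTRODUCTION

Stochastic approximation (SA) goes back to Robbins and Monro (1951), who sought the root of a map that can only be sampled. Shanbhag and Blanchet (2015) treated samples and projection steps as separate resources and asked how to choose batch sizes when both are limited. The number of steps required by their bounds grows with the square of the condition number. Without noise, cutting-plane methods avoid this growth and need only about $n$ steps. We determine how much of that advantage survives under a simulation budget.

Let $X\subset\mathbb R^n$ be compact and convex, with squared diameter at most $D$. Let $F(x)=\mathbb E[F(x,\xi)]$ be measurable. The problem is to find $x^*\in X$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in X.\tag{1}$$

We make two assumptions.

**(A1)** A solution $x^*$ exists, $\|F(x^*)\|\le L\sqrt D$, and for all $x\in X$,
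$$\langle F(x)-F(x^*),x-x^*\rangle\ge\eta\|x-x^*\|^2,\qquad \|F(x)-F(x^*)\|\le L\|x-x^*\|.$$

**(A2)** There is a known $d$-dimensional subspace $U$, with orthogonal projector $P_U$, such that $\operatorname{Cov}F(x,\xi)\preceq(\nu^2/d)P_U$ for all $x\in X$. Here $\nu>0$.

The displayed inequalities hold for the gradient of an $\eta$-strongly convex, $L$-smooth function. Together with (1), they are the only properties of the gradient that Shanbhag and Blanchet use. The bound on $\|F(x^*)\|$ is automatic when $x^*$ is a root. Assumption (A2) describes a simulation driven by $d$ noise factors of comparable size. It implies the following weaker condition, which involves no subspace.

**(A2′)** For all $x\in X$, $\operatorname{Cov}F(x,\xi)$ has trace at most $\nu^2$ and operator norm at most $\nu^2/d$.

The usual variable sample size scheme is

$$x_{k+1}=\Pi_X\Big(x_k-\frac{\gamma}{N_k}\sum_{j=1}^{N_k}F(x_k,\xi_{k,j})\Big).\tag{SA}$$

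We allow any randomized scheme. At step $k$, it projects a point of its choice onto $X$, selects $N_k\ge1$, and observes $N_k$ fresh independent samples at the projected point. All choices may depend on the past. The scheme takes at most $K$ steps, uses at most $M\ge K$ samples, and returns an estimate $\hat x$. It knows $X$, $U$ and the constants above.

Let $\mathcal E(M,K)$ be the infimum over schemes of the supremum of $\mathbb E\|\hat x-x^*\|^2$ over problems satisfying (A1) and (A2). We write

$$\kappa=\frac L\eta,\qquad K_0=\min\Big\{\kappa^2,\;nd,\;\frac{n^2}{d}\Big\},\qquad \Lambda=\log\Big(e+n+M+\kappa+\frac{\eta^2D}{\nu^2}\Big).$$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

| Computational budget | $\mathcal E(M,K)$ | Upper bound | Lower bound |
|---|---|---|---|
| $K\lesssim\min\{n,\kappa^2\}$ | $D$ | Any point of $X$ | Theorem 12 (ii) |
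| $n\lesssim K\lesssim K_0$ | $\min\{D,\ \frac{\nu^2}{\eta^2M}\cdot\frac{n^2}{dK}\}$ | Theorem 4 | Theorem 12 (iii) |
| $K\gtrsim K_0$ | $\min\{D,\ \frac{\nu^2}{\eta^2M}\}$ | Theorems 4 and 6, Proposition 7 | Theorem 12 (i) |

Table 1: Minimax error under (A1) and (A2). Constants and powers of $\Lambda$ are suppressed.

**Research question:** **Given $M$ samples and $K$ projection steps in dimension $n$, what is the smallest achievable error, and how many steps are needed before the computational budget stops mattering?** Table 1 answers this question under (A1) and (A2). It rests on three contributions.

(I) We give a scheme that mixes small and large batches. It attains the middle row of the table and needs only (A1) and (A2′) (Theorem 4).

(II) We give a scheme that eliminates the noiseless coordinates. It attains the Monte Carlo rate, with no logarithmic loss in the error, in about $nd$ steps (Theorem 6).

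(III) We prove matching lower bounds for all adaptive randomized schemes (Theorem 12 and Corollary 13).

Up to logarithms, (SA) therefore reaches the Monte Carlo rate in the fewest possible steps when $\kappa^2\le n\min\{d,n/d\}$. At $d=\sqrt n$ this range extends to $\kappa^2=n^{3/2}$, although about $n$ steps would suffice without noise.

**Variable sample size schemes:** Growing batches were analyzed by Friedlander and Schmidt (2012), Byrd et al. (2012), Shanbhag and Blanchet (2015) and Pasupathy et al. (2018). For smooth strongly convex objectives, Zhang et al. (2013) and Jofré and Thompson (2019) obtain the rate $1/M$ with $O(\log M)$ projections. These step counts are polynomial in $\kappa$. Guille-Escuret et al. (2022) prove that gradient descent is optimal under one-point conditions like (A1), without noise and in high dimension.

**Stochastic cutting planes:** Cutting-plane methods tolerate noise when every cut is estimated to the target accuracy (Gladin and Zainullina 2021, Sidford and Zhang 2023). The closest work is Marsden et al. (2025), which shows for convex objectives that only the noise in the direction of the solution must be small. Their bound corresponds to the endpoint $K\approx n$ in Table 1. They ask whether the costs of noise and dimension add under a variance bound alone. We determine the whole trade-off for root finding under (A2), where these costs do not add. We make no claim about their convex question.

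**Borrowed techniques:** Section 2 combines continuous exponential weights (see Hazan et al. 2007) with the center-of-gravity method and median boosting (see Nemirovski and Yudin 1983). Section 3 uses the accuracy certificates of Nemirovski et al. (2010). Section 4 follows a template of Marsden et al. (2022), also used by Blanchard et al. (2023), in which a random matrix guards a sequentially revealed secret. There the matrix is protected by limited memory. Here it is protected by noise.

Sections 2 and 3 prove the upper bounds. Section 4 proves the lower bounds and identifies the optimal order of $K$. Section 5 states what remains open.

## 2 STOCHASTIC APPROXIMATION WITH TWO SAMPLE SIZES

The scheme in this section maintains a log-concave density and samples at its mean. Occasional large batches reshape the density, and small batches move it. The large batches need far less than the target accuracy, which is the source of the saving. We begin with three facts about such densities.

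**Lemma 1** Let $x$ have density proportional to $e^{-V}$ on a convex body, where $V(x)-\lambda\|x\|^2/2$ is convex and $\lambda>0$. Let $\bar x$ and $\Sigma$ be its mean and covariance. Put $Z_g=\langle g,x-\bar x\rangle$ and $\|g\|_\Sigma^2=g^T\Sigma g$. Then:

(i) $\Sigma\preceq I/\lambda$ and $\log\mathbb Ee^{Z_g}\le\|g\|^2/(2\lambda)$.

(ii) If $\|g\|_\Sigma\le1/2$, then $\log\mathbb Ee^{Z_g}\le6\|g\|_\Sigma^2$.

(iii) If $\|g\|_\Sigma\ge1/4$, then $\log\mathbb Ee^{-(Z_g)_+}\le-0.007$.

*Proof.* The covariance bound is due to Brascamp and Lieb (1976). It also holds for every exponential tilt of the density. Hence the second derivative of $t\mapsto\log\mathbb Ee^{tZ_g}$ is at most $\|g\|^2/\lambda$, which gives (i).

For $g\ne0$, the variable $Z=Z_g/\|g\|_\Sigma$ is log-concave with mean zero and variance one. Such a variable has density at most one, and satisfies $\mathbb P(Z\ge0)\ge1/e$ and $\mathbb P(|Z|>t)\le e^{1-t}$ (Lovász and Vempala 2007, Section 5). Thus $\mathbb E|Z|^k\le e\,k!$, so $\mathbb Ee^{tZ}\le1+2et^2$ for $|t|\le1/2$. This proves (ii). Finally, $\mathbb P(Z\ge1/8)\ge1/e-1/8$, and $(1/e-1/8)(1-e^{-1/32})>0.007$. This proves (iii). ∎

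**Lemma 2** There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $\mathbb B$ be the ball of radius 2 about the origin in $\mathbb R^m$, and let $\|\theta\|\le1$. Suppose $g:\mathbb B\to\mathbb R^m$ satisfies
$$\|g(x)\|\le G,\qquad r(x):=\langle g(x),x-\theta\rangle\ge-c_0.$$
A call at $x$ returns $g(x)+w$, with fresh mean-zero noise satisfying $\mathbb E\|w\|^2\le\sigma^2$ and $\operatorname{Cov}w\preceq(\sigma^2/d)I$, where $\sigma>0$. Let $\Lambda_0\ge\log(e+m+G+\sigma)$. Then a procedure making at most
$$C\big(m\Lambda_0(1+\sigma/\sqrt d)+\sigma^2\big)$$
calls returns a point with $r(x)\le1$ with probability at least $0.98$.

*Proof.* Define $c_0$ by $60\sqrt{c_0}=1/40000$, and set
$$\delta^2=\max\{1,\sigma/\sqrt d\},\qquad a=c_0/\delta^2,\qquad\lambda=64\sigma^2/\delta^2,\qquad V_1(x)=\lambda\|x\|^2/2.$$
In round $t=1,\dots,T$, let $\mu_t$ be the probability measure on $\mathbb B$ with density proportional to $e^{-V_t}$. Let $x_t$ be its mean and $\|\cdot\|_t$ its covariance norm. Put $V_{t+1}=V_t+\phi_t$, where $\phi_t$ is chosen as follows.

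- **Large batch, with probability $a$.** Average $\lceil1/a\rceil$ calls at $x_t$ to obtain $\hat g$. Set $\phi_t(x)=\langle\hat g,x-x_t\rangle_+/\delta$.
- **Small batch, otherwise.** Make three calls $g^1,g^2,g^3$ at $x_t$. If both tests $\|g^1\|_t\le\delta$ and $\|g^2\|_t\le\delta$ pass, set $\phi_t(x)=\max\{a\langle g^3,x-x_t\rangle,-\delta^2\}$. Otherwise set $\phi_t=0$.

Return $x_t$ for a uniformly random $t$. Each $\phi_t$ is convex, so Lemma 1 applies to $\mu_t$. In particular, $\mathbb E\|w\|_t^2\le\delta^2/64$.

Define the gain
$$\Delta_t=-\phi_t(\theta)-\log\int e^{-\phi_t}\,d\mu_t.$$
We first bound its conditional mean given the past. Write $W=\|g(x_t)\|_t$ and $\bar r=\min\{r(x_t),1\}$.

*Small batches.* Let $\pi$ be the probability that both tests pass. Let $A$ be the mean of $\log\int e^{-\phi_t}d\mu_t$ given that they pass. The tests are independent of $g^3$, and clipping gives $A\le\delta^2$. If $aW\le1/4$, then Cauchy–Schwarz, with Lemma 1 (ii) for the signal and (i) for the noise, gives
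$$A\le12a^2W^2+a^2\delta^2/64.$$
If $W>2\delta$, each test passes with probability at most $\delta^2/(16W^2)$, by Markov's inequality. There are three cases.

- If $W\le2\delta$, then $aW\le1/4$ and $\pi A\le49a^2\delta^2$.
- If $W>2\delta$ and $aW\le1/4$, then $\pi A\le13a^2W^2\cdot\delta^2/(16W^2)\le a^2\delta^2$.
- If $aW>1/4$, then $\pi\le(a^2\delta^2)^2$, so $\pi A\le c_0^2a^2\delta^2$.

Next, let $\zeta=a\langle g^3-g(x_t),\theta-x_t\rangle$. It has mean zero, and $\mathbb E\zeta^2\le9a^2\delta^4$ because $\|\theta-x_t\|\le3$. When the tests pass, the inequality $a\bar r\le\delta^2/2$ gives
$$\phi_t(\theta)\le-a\bar r+\zeta+(-\zeta-\delta^2/2)_+\le-a\bar r+\zeta+\frac{\zeta^2}{2\delta^2}.$$
The mean gain of a small batch is therefore at least $a(\pi\bar r-54c_0)$. If $W\le\delta/2$, then also $\pi\ge(15/16)^2$.

*Large batches.* Here $\phi_t\ge0$, so the logarithmic term contributes a nonnegative gain. If $W>\delta/2$, then $\|\hat g\|_t\ge\delta/4$ with probability at least $3/4$. By Lemma 1 (iii), that contribution then has mean at least $1/200$. Moreover,
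$$\mathbb E\phi_t(\theta)\le\frac{c_0+3\delta^2\sqrt a}{\delta}\le c_0+3\sqrt{c_0}.$$

Weighting the two batch types by their probabilities gives, for every value of $W$,
$$\mathbb E[\Delta_t\mid\text{past}]\ge a\Big(\frac{\mathbf 1\{r(x_t)>1\}}{200}-60\sqrt{c_0}\Big).\tag{2}$$

*Total gain.* The logarithmic terms telescope to $\log\int_{\mathbb B}e^{-V_1}-\log\int_{\mathbb B}e^{-V_{T+1}}$. The Lipschitz constant of $V_{T+1}$ on $\mathbb B$ has mean at most $128\sigma^2+T(G+\sigma)$. Let $\rho=1/(1+128\sigma^2+T(G+\sigma))$. Bound the first integral by the volume of $\mathbb B$, and restrict the second to the ball of radius $\rho$ about $\theta$. This gives
$$\mathbb E\sum_{t\le T}\Delta_t\le m\log(2/\rho)+\lambda/2+1.$$
Together with (2), it yields
$$\frac1T\sum_{t\le T}\mathbb P\big(r(x_t)>1\big)\le\frac1{200}+\frac{200}{c_0T}\big(\delta^2m\log(2/\rho)+32\sigma^2+\delta^2\big).$$
Take $T=\lceil C_1(\delta^2m\Lambda_0+\sigma^2)\rceil$. Then $\log(2/\rho)\le C\Lambda_0+\log C_1$, so the right side is at most $1/100$ for a large absolute constant $C_1$.

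The expected number of calls is at most $5T$. Aborting before the count exceeds $500T$ adds at most $1/100$ to the failure probability. ∎

To apply Lemma 2, we extend $F$ to $\mathbb R^n$. Put $\hat F=F$ on $X$. For $z\notin X$, let $\varrho=\|z-\Pi_Xz\|$ and
$$\hat F(z)=F(\Pi_Xz)+(2L\sqrt D+\eta\varrho)\,\frac{z-\Pi_Xz}{\varrho}.$$
A batch of samples of $\hat F(z)$ costs one step. On $X$ we have $\|F\|\le2L\sqrt D$, and the projection satisfies $\langle z-\Pi_Xz,z-x^*\rangle\ge\varrho^2$. Thus (1) and (A1) give
$$\langle\hat F(z),z-x^*\rangle\ge\eta\|\Pi_Xz-x^*\|^2+\eta\varrho^2\ge\tfrac\eta2\|z-x^*\|^2.$$

Call a center $y$ and a radius $R$ *admissible* if $\operatorname{dist}(y,X)\le2\sqrt D$ and $\nu/(\eta\sqrt M)\le R\le\sqrt D$. For such a pair, put
$$g(x)=\frac{144}{\eta R}\hat F(y+Rx),\qquad\theta=\frac{x^*-y}{R},\qquad S=\frac{144^2\nu^2}{\eta^2R^2}.$$
For $\|x\|\le3$, we have
$$\langle g(x),x-\theta\rangle\ge72\|x-\theta\|^2,\qquad\|g(x)\|\le G:=1296\,\kappa\sqrt D/R,\qquad\log G\le C\Lambda.\tag{3}$$
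Samples of $g$ inherit (A2) or (A2′), with $S$ in place of $\nu^2$.

**Lemma 3** Let $\Psi\ge1$. Suppose that for each admissible $(y,R)$ there is a procedure using at most $K_1$ steps and $K_1+\Psi\nu^2/(\eta^2R^2)$ samples. Suppose that, whenever $\|y-x^*\|\le R$, its output is within $R/6$ of $x^*$ with probability at least $0.98$. If $24\Lambda^2K_1\le K\le M$, then some scheme within the budgets has mean-squared error at most $48\Psi\nu^2/(\eta^2M)$.

*Proof.* If $D<12\Psi\nu^2/(\eta^2M)$, return any point of $X$. Otherwise let $R_j=2^{-j}\sqrt D$, and let $J$ be the largest integer with $R_J^2\ge3\Psi\nu^2/(\eta^2M)$. Then $1\le J\le2\Lambda$.

Start from $y_0\in X$. At stage $j=1,\dots,J$, put $i=J-j+1$ and run the procedure $3i$ times independently with $(y_{j-1},R_{j-1})$. Select an output that lies within $R_{j-1}/3$ of more than half of the outputs, or any output if there is none. Let $y_j$ be the nearest point to it in the ball of radius $R_{j-1}$ about $y_{j-1}$. All pairs used are admissible.

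Suppose $\|y_{j-1}-x^*\|\le R_{j-1}$. If more than half of the runs succeed, then $\|y_j-x^*\|\le R_j$. This fails with probability at most $2^{3i}(0.02)^{3i/2}\le16^{-i}$. If stage $j$ is the first to fail, the final error is at most $3R_{j-1}$. Hence
$$\mathbb E\|y_J-x^*\|^2\le R_J^2+9\sum_{i\ge1}16^{-i}4^iR_J^2=4R_J^2\le\frac{48\Psi\nu^2}{\eta^2M}.$$
There are at most $12\Lambda^2$ runs, so at most $K/2$ steps. The number of samples is at most
$$\frac K2+\frac{\Psi\nu^2}{\eta^2R_J^2}\sum_{i\ge1}3i\,4^{-i}\le\frac K2+\frac{4M}9\le M.\qquad∎$$

**Theorem 4 (Error under finite computational budget)** Assume (A1) and (A2′). If $Cn\Lambda^3\le K\le M$, then some scheme satisfies
$$\mathbb E\|\hat x-x^*\|^2\le C\,\frac{\nu^2}{\eta^2M}\Big(1+\frac{n^2\Lambda^4}{dK}\Big).$$

*Proof.* Put $K_1=\lfloor K/(24\Lambda^2)\rfloor$ and $\sigma^2=c\min\{K_1,\ dK_1^2/(n\Lambda)^2\}$. Apply Lemma 2 to the map $g$ in (3), with $m=n$ and $\Lambda_0=C\Lambda$. Each call is one step that averages $\lceil S/\sigma^2\rceil$ samples.

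For small $c$ and a large enough constant in the hypothesis, there are at most $K_1$ calls. They use at most $K_1+K_1S/\sigma^2$ samples. By (3), $r(x)\le1$ implies $\|x-\theta\|\le1/6$. Lemma 3 therefore applies with $\Psi=C(1+n^2\Lambda^2/(dK_1))$. ∎

## 3 STOCHASTIC APPROXIMATION ON THE NOISE SUBSPACE

Under (A2), one sample gives the component of $g$ orthogonal to $U$ exactly. We use this to reduce the problem to dimension $d$. Write $x=(u,v)\in U\times U^\perp$, $g=(g_U,g_\perp)$ and $\theta=(\theta_U,\theta_\perp)$. The next lemma is an accuracy certificate in the sense of Nemirovski et al. (2010).

**Lemma 5** Let $d<n$ and $\|u\|\le2$. With at most $I=\lceil3n\log(2G/c_0)\rceil$ single-sample steps, one can find points $v_i$ of norm at most 2 and convex weights $\omega_i$ such that
$$\sum_i\omega_i\langle g_\perp(u,v_i),v_i-v\rangle\le c_0\qquad\text{for all }\|v\|\le1.$$

*Proof.* Start with the ball of radius 2 in $U^\perp$. Let $v_i$ be the centroid of the current body, and intersect the body with $\{v:\langle g_\perp(u,v_i),v-v_i\rangle\le0\}$. If $g_\perp(u,v_i)=0$, stop and give $v_i$ weight one.

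Otherwise each cut retains at most a fraction $1-1/e$ of the volume. After $I$ cuts, the body contains no ball of radius $c_0/G$. So every $\|v\|\le1$ satisfies $\min_i\langle g_\perp(u,v_i),v_i-v\rangle\le c_0$, since otherwise such a ball about $v$ would have survived. The minimax theorem supplies the weights. ∎

**Theorem 6 (Monte Carlo rate in about $nd$ steps)** Assume (A1) and (A2). If $Cnd\Lambda^5\le K\le M$, then $\mathcal E(M,K)\le C\nu^2/(\eta^2M)$.

*Proof.* For $d=n$, use Theorem 4. Otherwise take the points of Lemma 5 and the valid weights of least norm, and define
$$\bar g(u)=\sum_i\omega_ig_U(u,v_i),\qquad\bar x(u)=\Big(u,\sum_i\omega_iv_i\Big).$$
If $\|\theta\|\le1$, then Lemma 5, (3) and Jensen's inequality give
$$\langle\bar g(u),u-\theta_U\rangle\ge72\|\bar x(u)-\theta\|^2-c_0.\tag{4}$$

Put $\sigma^2=d\Lambda^2$ and $N=\lceil S/\sigma^2\rceil$. To implement a call of $\bar g$, first find the certificate. Then draw $\lceil\omega_iN\rceil$ fresh samples at each $(u,v_i)$ with $\omega_i>0$, and combine the sample means with weights $\omega_i$. The result is unbiased, with covariance at most $\sigma^2/d$ in each direction. A call costs at most $2I$ steps and $N+2I$ samples.

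Apply Lemma 2 to $\bar g$, with $m=d$. It makes at most $Cd\Lambda^2$ calls, which cost at most $K_1=Cnd\Lambda^3$ steps and $K_1+CS$ samples. When it succeeds with output $u$, (4) gives $\|\bar x(u)-\theta\|\le1/6$. Lemma 3 applies with $\Psi=C$. ∎

For completeness we record the standard bound for (SA).

**Proposition 7** Assume (A1) and (A2′). If $C\kappa^2\Lambda\le K\le M$, then (SA) with suitable batches has mean-squared error at most $C\nu^2/(\eta^2M)$.

*Proof.* Take $\gamma=\eta/L^2$ and $q=1-1/(2\kappa^2)$. As in Lemma 1 of Shanbhag and Blanchet (2015), nonexpansiveness of $\Pi_X$ gives
$$\mathbb E\|x_{k+1}-x^*\|^2\le q\,\mathbb E\|x_k-x^*\|^2+\gamma^2\nu^2/N_k.$$
Run $K'=\lfloor K/2\rfloor$ steps. Divide $M/2$ in proportion to $q^{(K'-k)/2}$ and round up to obtain $N_k$. This uses at most $M$ samples. Since $\sum_{j\ge0}q^{j/2}\le4\kappa^2$, the error is at most $q^{K'}D+32\nu^2/(\eta^2M)$. The hypothesis on $K$ makes the first term at most $\nu^2/(\eta^2M)$. ∎

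## 4 LOWER BOUNDS AND THE OPTIMAL NUMBER OF STEPS

Our hard problem reveals the noisy coordinates of the solution one block at a time. A block is shown only at a point whose noiseless coordinates match a hidden linear function of its noisy coordinates. Noise prevents the scheme from reading off that linear function. Each new block therefore forces a new search, which costs nearly $n$ steps.

**The construction.** Write $x=(u,v)\in\mathbb R^d\times\mathbb R^m$, where $m=n-d\ge d$. For an integer $T\ge1$, put
$$\beta=\lceil8\log(20(K+1))\rceil,\qquad p=2T\beta,\qquad\tau=200\sqrt p,\qquad\Gamma=\tau\sqrt m,$$
and assume $p\le d$. Divide the first $p$ coordinates of $u$ into $2T$ blocks of length $\beta$. Let $P_j$ project onto the first $j$ blocks.

Draw independent uniform signs $s_1,\dots,s_p$. Independently, draw an $m\times d$ matrix $B$ with independent rows $b_i\sim N(0,\tau^2I)$. Define
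$$u^*=p^{-1/2}(s_1,\dots,s_p,0,\dots,0),\qquad\theta=(u^*,Bu^*/\Gamma),\qquad\psi_i(x)=\Gamma v_i-\langle b_i,u\rangle.$$
Thus $\psi_i(\theta)=0$ for every $i$. Define $h(x)$ by the first rule that applies.

(a) If $\|x\|\ge6$, then $h(x)=2x$.

(b) If $\|x-\theta\|<1/3$, then $h(x)=x-\theta$.

(c) If $|\psi_i(x)|>1$ for some $i$, take the least such $i$ and set $h(x)=81\operatorname{sign}(\psi_i(x))\nabla\psi_i$.

(d) If $\|P_j(u-u^*)\|>1/\tau$ for some $j\le2T$, take the least such $j$, called the *level*, and set
$$h(x)=\Big(81\,\frac{P_j(u-u^*)}{\|P_j(u-u^*)\|^2},\ 0\Big).$$

(e) Otherwise, $h(x)=x-\theta$.

Let $X$ be the ball of diameter $\sqrt D$ about the origin. For a scale $0<R\le\sqrt D/6$, put
$$F(z,\xi)=\eta R\,h(z/R)+\xi,\qquad\xi\sim N\big(0,(\nu^2/d)P_U\big).$$
We describe all queries and answers in the units of $h$. In these units, each noisy coordinate has variance $\varsigma^2=\nu^2/(d\eta^2R^2)$.

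**Lemma 8** If $\kappa\ge729\Gamma$, then with probability at least $0.9$ this problem satisfies (A1) and (A2), with root $x^*=R\theta$.

*Proof.* We have $\mathbb P(\chi_m^2>4m)\le e^{-0.8m}$ and $m\ge d\ge p\ge60$. So with probability at least $0.9$, $\|Bu^*\|\le2\Gamma$ and $\|b_i\|\le2\Gamma$ for all $i$. On this event $\|\theta\|<3$, $R\theta\in X$ and $h(\theta)=0$.

It remains to check that $\langle h(x),x-\theta\rangle\ge\|x-\theta\|^2$ and $\|h(x)\|\le\kappa\|x-\theta\|$. Both are immediate under (b) and (e). Under (a), they follow from $\|x\|\ge2\|\theta\|$. Under (c) and (d), we have $1/3\le\|x-\theta\|\le9$, the inner product is at least 81, and $\|h(x)\|\le243\Gamma$. ∎

Fix a scheme. We analyze an *auxiliary run*, in which rule (b) is deleted and rule (e) returns zero and counts as level $2T$. Let $x_k=(u_k,v_k)$ be its queries and $x_{K+1}$ its output. Early stopping is padded with void steps. Let $J_k$ be the largest level returned during the first $k$ steps, or zero if there is none.

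**Lemma 9** With probability at least $0.9$, the following event $\mathcal A$ occurs. For every $k\le K+1$ with $J_{k-1}\le T$:

(i) some coordinate $q$ in block $J_{k-1}+1$ has $u_k(q)s_q\le0$;

(ii) $\|u_k-u^*\|>1/3$.

*Proof.* Fix $B$, the noise and the scheme's random seed. The event $\{J_{k-1}=j\}$ depends only on the first $j$ blocks of signs, and so does $u_k$ on that event. Conditionally on it, the remaining signs are uniform and independent of $u_k$. Thus (i) fails with probability at most $2^{-\beta}$.

Each of the $p/2$ coordinates in the last $T$ blocks has $u_k(q)s_q\le0$ with probability at least $1/2$, independently. By Hoeffding's inequality, fewer than $p/8$ of them do so with probability at most $e^{-p/16}\le e^{-\beta/8}$. Otherwise $\|u_k-u^*\|^2\ge1/8$. A union bound over $k$ completes the proof. ∎

On $\mathcal A$, the record level rises by at most one per step until it exceeds $T$. If $J_K>T$, let $k_1<\dots<k_{T+1}$ be the steps that first return levels $1,\dots,T+1$. Let $Y$ be the $T\times d$ matrix with rows $u_{k_{j+1}}-u_{k_j}$.

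**Lemma 10** On $\mathcal A\cap\{J_K>T\}$, we have $\det(I+\tfrac12\tau^2YY^T)\ge e^{6T}$.

*Proof.* By rule (d), $\|P_{j-1}(u_{k_j}-u^*)\|\le1/\tau$. By Lemma 9 (i), block $j$ contains a coordinate $q_j$ with
$$|u_{k_j}(q_j)-u^*(q_j)|\ge p^{-1/2}=200/\tau.$$
Let $Y'$ consist of columns $q_1,\dots,q_T$ of $Y$. Write $Y'=Q+Z$, with $Q$ upper triangular and $Z$ strictly lower triangular. The diagonal entries of $Q$ have magnitude at least $100/\tau$. Each row of $Z$ has norm at most $2/\tau$.

Put $t=\tau^2/2$. Then $\tfrac12QQ^T\preceq Y'Y'^T+ZZ^T\preceq YY^T+ZZ^T$. For positive semidefinite matrices, $\det(I+A_1+A_2)\le\det(I+A_1)\det(I+A_2)$. Therefore
$$\det(I+tYY^T)\ge\frac{\det(\tfrac t2QQ^T)}{\det(I+tZZ^T)}\ge\frac{2500^T}{3^T}\ge e^{6T}.$$
The denominator was bounded using $\operatorname{tr}(tZZ^T)\le2T$ and the arithmetic–geometric mean inequality. ∎

Rule (c) did not apply at any of these $T+1$ queries, so each of them predicted $Bu$ accurately. The next result shows that the scheme lacks the information to do this.

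**Proposition 11** Suppose that
$$T\ge4+\frac{2K\log(5n)}m\qquad\text{and}\qquad\varsigma^2\ge81^2\,\tau^2\,\frac{2M}m.\tag{5}$$
Then $\mathbb P(\mathcal A\cap\{J_K>T\})\le e^{-m}$.

*Proof.* For each row $i$, generate in advance a table of values $b_i+\zeta_{i,l}$, $l\ge1$, with independent $\zeta_{i,l}\sim N(0,(\varsigma/81)^2I)$. When rule (c) selects row $i$, form the noisy component of each sample from the next unused table entry, multiplied by $-81\operatorname{sign}\psi_i$. Use separate Gaussian noise for all other answers. This gives the auxiliary run its correct law.

Call a row *light* if at most $N_0=\lfloor2M/m\rfloor$ of its entries are used. At least $m/2$ rows are light. The *label* of a step records the rule used, the row and sign under (c), and the level under (d). Including void steps, there are at most $2m+2T+3\le5n$ labels.

Fix a sequence of $K$ labels in which levels $1,\dots,T+1$ first appear in order. Fix also a set $\mathcal I$ of at least $m/2$ rows. Define a *scripted run* by answering the scheme according to these labels, whether or not they are correct. Undefined expressions are set to zero. The scripted run is stopped if it requests more than $N_0$ entries of a row in $\mathcal I$.

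Let $\mathscr G$ be generated by:

- the signs, the seed and the separate noise;
- the full tables of the rows outside $\mathcal I$;
- the first $N_0$ entries of each table in $\mathcal I$.

The scripted queries are $\mathscr G$-measurable, and so is their matrix $Y$. Given $\mathscr G$, the rows $b_i$ with $i\in\mathcal I$ are independent Gaussians. By (5), their covariance is
$$\big(\tau^{-2}+81^2N_0/\varsigma^2\big)^{-1}I\succeq\tfrac12\tau^2I.$$

Suppose $\mathcal A\cap\{J_K>T\}$ occurs with these labels and with light set $\mathcal I$. Then the scripted and auxiliary runs coincide. The determinant bound of Lemma 10 holds, and $|\psi_i(x_{k_j})|\le1$ for all $i$ and $j$. Taking differences gives
$$\|Yb_i-z_i\|^2\le4T\qquad\text{for all }i\in\mathcal I,\tag{6}$$
where $z_i$ has the $\mathscr G$-measurable entries $\Gamma(v_{k_{j+1}}(i)-v_{k_j}(i))$.

A Gaussian vector $H$ with covariance $\Sigma$ satisfies $\mathbb Ee^{-\|H\|^2/2}\le\det(I+\Sigma)^{-1/2}$, whatever its mean. On the $\mathscr G$-measurable event that the scripted run completes and the determinant bound holds, Markov's inequality therefore gives
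$$\mathbb P\big(\|Yb_i-z_i\|^2\le4T\mid\mathscr G\big)\le e^{2T}e^{-3T}=e^{-T}.$$
By independence, (6) then has conditional probability at most $e^{-Tm/2}$. Summing over label sequences and sets $\mathcal I$ gives
$$\mathbb P(\mathcal A\cap\{J_K>T\})\le(5n)^K\,2^m\,e^{-Tm/2}\le e^{-m}.\qquad∎$$

**Theorem 12 (Lower bounds for all schemes)** Let $\ell=\log(en)$. There is an absolute constant $c>0$ such that:

(i) For all budgets, $\mathcal E(M,K)\ge c\min\{D,\ \nu^2/(\eta^2M)\}$.

(ii) If $K\ell\le c\min\{n,\kappa^2\}$, then $\mathcal E(M,K)\ge cD$.

(iii) If $(n+K)\ell^2\le c\min\{nd,\kappa^2\}$, then
$$\mathcal E(M,K)\ge c\min\Big\{D,\ \frac{\nu^2}{\eta^2M}\cdot\frac{n^2}{d(n+K)\ell^2}\Big\}.$$

*Proof.* (i) This is the usual Gaussian location bound. Take $F(x,\xi)=\eta(x-x^*)+\xi$, with $X$ and $\xi$ as above. Let $x^*\in U$ have independent uniform coordinates $\pm\alpha$, where
$$\alpha^2=\min\{D/(4d),\ \nu^2/(d\eta^2M)\}.$$
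The data are determined by the seed and $M$ independent copies of $-\eta x^*+\xi$. Each sign is therefore missed with probability at least $\mathbb P(N(0,1)>1)>0.15$. The error is at least $0.15\,d\alpha^2$.

(ii) Use the construction with $u=x\in\mathbb R^n$, $\theta=u^*$ and $T=K$, with no noise and without rule (c). For small $c$, we have $p\le CK\ell\le n$ and $\kappa\ge243\tau$. The verification in Lemma 8 then shows that (A1) holds. Lemma 9 applies unchanged and gives $J_K\le K=T$ on $\mathcal A$.

On $\mathcal A\cap\{J_K\le T\}$, no query meets rule (b) or (e). The actual and auxiliary runs thus coincide, and the output is at distance at least $R/3$ from $x^*$. Take $R=\sqrt D/6$.

(iii) If $d>n/2$, the claim follows from (i). Otherwise take $T=4+\lceil2K\log(5n)/m\rceil$. The hypothesis gives $K\le n^2$, so
$$p\le C(n+K)\ell^2/n,\qquad\Gamma^2\le C(n+K)\ell^2.$$
For small $c$, it follows that $p\le d$ and $\kappa\ge729\Gamma$. Choose
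$$R^2=\min\Big\{\frac D{36},\ \frac{m\nu^2}{2\cdot81^2\,\tau^2\,d\,\eta^2M}\Big\},$$
so that (5) holds.

By Lemmas 8 and 9 and Proposition 11, with probability at least $1/2$ the problem satisfies (A1) and (A2) and $\mathcal A\cap\{J_K\le T\}$ occurs. As in (ii), the error is then at least $R/3$. Hence some problem in the class has mean-squared error at least $R^2/18$. Finally, $m/\tau^2\ge cn^2/((n+K)\ell^2)$. ∎

**Corollary 13 (Optimal order of $K$)** Under (A1) and (A2), with $K\le M$ and $K_0=\min\{\kappa^2,nd,n^2/d\}$:

(i) If $K\ge CK_0\Lambda^5$, then $\mathcal E(M,K)\le C\nu^2/(\eta^2M)$.

(ii) For every $A\ge1$, if $K\le cK_0/(A\ell^3)$, then $\mathcal E(M,K)\ge c\min\{D,\ A\nu^2/(\eta^2M)\}$.

*Proof.* For (i), use Proposition 7, Theorem 6 or Theorem 4, according to which term attains $K_0$.

For (ii), let $c_1$ be the constant of Theorem 12 and take $c$ much smaller than $c_1^2$. If $K\ell\le c_1n$, apply Theorem 12 (ii). Otherwise
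$$(n+K)\ell^2\le(1+1/c_1)K\ell^3\le c_1K_0/A,$$
and Theorem 12 (iii) gives the claim. ∎

**Remark:** For large $\kappa$, the required number of steps is not monotone in the number of noise factors. Up to logarithms, it equals $n$ at $d=1$, rises to $n^{3/2}$ at $d=\sqrt n$, and returns to $n$ at $d=n$.

**Remark:** The transition at $nd$ is abrupt. Suppose $C\ell^2\le d\ll\sqrt n$, $\kappa^2\ge nd$, and $M$ is large. At $K=cnd/\ell^2$, every scheme exceeds the Monte Carlo rate by a factor of order at least $n/d^2$. Multiplying $K$ by a power of $\Lambda$ removes this factor entirely.

**Remark:** Theorem 4 and Proposition 7 use only (A2′). When $d\ge\sqrt n$, Table 1 therefore holds under (A2′) as well, with no subspace assumption.

## 5 CONCLUDING REMARKS

Under (A1) and (A2), we have determined the best error obtainable from $M$ samples and $K$ projection steps, up to logarithmic factors. Three schemes together attain it: the usual projected scheme, a scheme with two sample sizes, and its restriction to the noise subspace.

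Three limitations remain. First, our hard maps are discontinuous and are not gradients, so Theorem 12 (ii) and (iii) are not claimed for convex optimization. Second, if only the total noise variance is bounded, our results place the required number of steps between $\min\{\kappa^2,n^{3/2}\}$ and $\min\{\kappa^2,n^2\}$, up to logarithms. We do not close this gap. Third, the new schemes compute centroids and covariances, and this arithmetic is charged to neither budget. We have not optimized the constants or the logarithms, and we report no numerical experiments.
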